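\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A sharp threshold for unbounded viral load in a controlled\\
HIV model with intracellular delay and CTL immune response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a treatment can make the viral load in the controlled HIV
model of Allali, Harroudi and Torres, which has a positive intracellular delay
and a CTL (cytotoxic T lymphocyte) immune response. Its solutions have been
stated to be bounded for all time. We prove that, for any initial state with
infected cells, this holds under every admissible therapy if and only if the
basic reproduction number $R_0$ is smaller than a threshold $R^*\in(1,\infty)$.
The threshold depends only on the delay and on the decay rates of healthy
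cells, infected cells and virus, and we bound it explicitly from both sides.
Next, let $R_0>R^*$. If CTL cells are initially present, the largest viral load
attainable within time $t_f\ge1$, with infection-blocking efficacy at most
$1-\varepsilon$, has the exact order $\min\{t_f,1/\varepsilon\}$. Without CTL
cells, periodic interruption of a fully effective drug can give exponential
growth. Finally, for an explicit range of parameters and long horizons, every
optimal therapy creates more infected cells than the host supplies healthy
ones. These effects are due to the time at which the drug efficacy is evaluated
in the delayed infection term.
\end{abstract}

\section{Introduction}

Antiretroviral drugs act against the human immunodeficiency virus (HIV) by
protecting CD4$^+$ T cells from infection or by reducing the output of
infectious virus. Their effect varies in time, because doses are missed or
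treatment is deliberately interrupted. A model used to design therapies must
therefore behave sensibly under all the schedules among which it is asked to
choose.

Treatment interruptions and the cytotoxic T lymphocyte (CTL) response were
studied together in \cite{WN}. An optimal control problem in which CTL
proliferation requires healthy cells was posed in \cite{CRS}, and delays were
added to it in \cite{RST}. Allali, Harroudi and Torres \cite{AHT} then included
free virus and a second drug. A companion model with bilinear CTL proliferation
appears in \cite{RSTM}. Both can be written as
\begin{equation}\label{model}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta(1-u_1(t))x(t)v(t),\\
\dot y(t)=\beta(1-u_1(t))x(t-\tau)v(t-\tau)-ay(t)-py(t)z(t),\\
\dot v(t)=aN(1-u_2(t))y(t)-\mu v(t),\\
\dot z(t)=c\,x(t)^{\nu}y(t)z(t)-hz(t).
\end{cases}
\end{equation}
The unknowns $x,y,v,z$ are the concentrations of healthy cells, infected cells,
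virus and CTL cells, with respective decay rates $d,a,\mu,h$. The constants
$\lambda,\beta,p,c$ measure cell supply, infection, killing and CTL
proliferation, $N$ is the burst size, and $\tau$ is the intracellular delay.
All are positive. The controls $u_1,u_2\in[0,1]$ are drug efficacies. The model
of \cite{AHT} has $\nu=1$. That of \cite{RSTM} has $\nu=0$ and $u_2=0$, up to a
time shift of the control. We treat $\nu\in\{0,1\}$ together.

Our question is how bad a therapy can be: what is the largest viral load that
an admissible control can produce? Without treatment, all solutions are bounded
\cite[Theorem~1]{AHT}. Theorem~5 of \cite{AHT} asserts boundedness for all
$t\ge0$ for the controlled system too, by the same argument. However, that
argument cancels the loss of healthy cells at time $t-\tau$ against the gain of
infected cells at time $t$. In \eqref{model} these terms carry the different
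factors $1-u_1(t-\tau)$ and $1-u_1(t)$.

The failure of this cancellation does not settle the question, since two
effects still oppose growth. A large viral load exhausts the healthy cells as
soon as the drug is withdrawn, and it stimulates the CTL response. We show that
the first effect bounds the solutions under all therapies exactly when
\[
R_0=\frac{N\beta\lambda}{d\mu}
\]
is smaller than a number $R^*=R^*(a,\mu,d,\tau)$. The second effect does not
move this threshold, but above it reduces the worst possible growth from
exponential to linear. The parameters simulated in \cite{AHT} lie below the
threshold, while most of the range for $\beta$ tabulated there lies above it.
The parameters simulated in \cite{RSTM} lie above it as well. These are
statements about the equations, not clinical predictions.

The closest earlier work that we know concerns periodic therapy near the
infection-free state \cite{BP,DL}, including resonance between dosing and the
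viral life cycle \cite{Neagu}. There the issue is whether a small infection
dies out. Our linear problem instead describes very large infections, and we
know of no previous determination of the boundedness threshold of
\eqref{model}. We use periodic next-generation operators as in \cite{BG} and
Kingman's convexity argument \cite{Kingman}. The reduction from arbitrary to
periodic switching is in the spirit of the Berger--Wang theorem \cite{BW},
although we prove it directly.

Section~\ref{sec:analysis} establishes the threshold and the growth law.
Section~\ref{sec:control} draws a consequence for optimal therapies, and
Section~\ref{sec:numbers} evaluates our bounds for published parameters. We
conclude in Section~\ref{sec:conclusion}.

\section{Analysis of the controlled model}\label{sec:analysis}

Throughout, the initial functions are continuous and nonnegative on
$[-\tau,0]$, with $y(0)>0$. For $\varepsilon\in[0,1]$, let $U_\varepsilon$ be
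the set of measurable pairs $u=(u_1,u_2)$ on $[0,\infty)$ with
$0\le u_1\le1-\varepsilon$ and $0\le u_2\le1$. Thus $U_0$ is the control set of
\cite{AHT}, without a final time. An \emph{on--off therapy} is a control with
$u_2=0$ and $u_1\in\{0,1\}$ that switches finitely often on bounded intervals.
For given initial functions, the worst viral load is
\[
V_\varepsilon(t_f)=\sup\{v(t):\ 0\le t\le t_f,\ u\in U_\varepsilon\}.
\]

Put $X=dx/\lambda$, $w=\mu v/(aN)$, $\theta_i=1-u_i$, $b=\beta aN/\mu$ and
$\hat c=c(\lambda/d)^\nu$. With the notation $f_\tau(t)=f(t-\tau)$, system
\eqref{model} becomes
\begin{equation}\label{scaled}
\begin{cases}
\dot X=d(1-X)-b\theta_1Xw,\\
\dot y=aR_0\theta_1X_\tau w_\tau-(a+pz)y,\\
\dot w=\mu(\theta_2y-w),\\
\dot z=(\hat cX^\nu y-h)z.
\end{cases}
\end{equation}
Solutions are locally absolutely continuous for $t\ge0$, and differential
relations hold almost everywhere. We fix $B\ge1$ such that $X\le B$ on
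$[-\tau,0]$, and write
\[
Q=R_0B,\qquad Y(t)=\max\Big\{\max_{[0,t]}y,\ \max_{[-\tau,0]}w\Big\}.
\]

\subsection{Positivity and upper bounds}

We start with estimates valid for every $R_0$.

\begin{theorem}\label{thm:upper}
For every $u\in U_0$, system \eqref{scaled} has a unique solution on
$[0,\infty)$. It is nonnegative, with $y>0$, $X(t)\le\min\{B,1+Be^{-dt}\}$ and
\begin{equation}\label{basic}
w(t)\le Y(t),\qquad \dot y(t)\le aQY(t),\qquad Y(t)\le Y(0)e^{aQt}.
\end{equation}
Moreover, for a constant $C$ depending only on the parameters and the initial
functions:
\begin{enumerate}
\item $z(t)\le CY(t)$;
\item $Y(t)\le C/\varepsilon$ if $u\in U_\varepsilon$ with $\varepsilon>0$;
\item $Y(t)\le C(1+t)$ if $z(0)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The method of steps gives local existence and uniqueness, and variation of
constants gives the signs. The inequalities $\dot X\le d(1-X)$ and
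$\dot w\le\mu(y-w)$ give the bounds on $X$ and $w$. The bound on $\dot y$
follows, and Gronwall's lemma completes \eqref{basic}. The function
$H=y+pz/(\hat cB^\nu)$ satisfies $\dot H\le aQY-\min\{a,h\}H$. This proves
assertion~1 and global existence.

If $u\in U_\varepsilon$, then $\theta_1(t)\le\theta_1(t-\tau)/\varepsilon$ for
$t\ge\tau$. Hence $H=y+x_\tau/\varepsilon$ satisfies
\begin{equation}\label{balance}
\dot H\le\lambda/\varepsilon-\min\{a,d\}H\qquad(t\ge\tau).
\end{equation}
Together with \eqref{basic} on $[0,\tau]$, this proves assertion~2.

For assertion~3, choose $\ell>0$ with $e^{-\mu\ell}\le1/(2Q)$. By
\eqref{basic}, it suffices to consider times $t_0\ge\tau+\ell+1$ at which
$y(t_0)=Y(t_0)=:\bar Y$. The continuous function $aR_0X_\tau w_\tau-(a+pz)y$
majorizes $\dot y$, so it cannot be negative at $t_0$. Writing $t_1=t_0-\tau$,
we deduce
\begin{equation}\label{record}
X(t_1)\ge1/R_0,\qquad w(t_1)\ge\bar Y/Q,\qquad pz(t_0)\le aQ.
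\end{equation}
Since $w(t_1)\le e^{-\mu\ell}\bar Y+\max_{[t_1-\ell,t_1]}y$, we have
$y\ge\bar Y/(2Q)$ somewhere in $[t_1-\ell,t_1]$. On this interval
$pz\le aQe^{h(\ell+\tau)}$, because $\dot z\ge-hz$. Therefore
\[
y(t_1)\ge\delta\bar Y,\qquad
\delta=\frac1{2Q}\exp\big(-\ell a(1+Qe^{h(\ell+\tau)})\big).
\]
Let $s_0=\min\{1,\delta/(2aQ),1/(2dR_0)\}$. From $\dot y\le aQ\bar Y$ and
$\dot X\le d$ we get $y\ge\delta\bar Y/2$ and $X\ge1/(2R_0)$ on
$[t_1-s_0,t_1]$. The equation for $z$ and \eqref{record} now yield
\[
\frac{\hat c\,s_0\delta}{2(2R_0)^\nu}\,\bar Y
\le\hat c\int_0^{t_0}X^\nu y\,dt
=ht_0+\ln\frac{z(t_0)}{z(0)}
\le ht_0+\ln\frac{aQ}{pz(0)}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:repair}
Suppose that $u_1(t)$ is replaced by $u_1(t-\tau)$ in the second equation of
\eqref{model} only, so that the efficacy is evaluated at the time of infection
(compare \cite{Herz}). Then \eqref{balance} holds with $\varepsilon=1$ for
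every $u\in U_0$. All solutions are bounded, and
$\limsup_{t\to\infty}y(t)\le\lambda/\min\{a,d\}$.
\end{remark}

\subsection{The linear problem at high viral load}

Let $\kappa=\min\{a,\mu\}$. For $s\ge0$ define
\[
K(s)=a\mu\int_0^se^{-ar}e^{-\mu(s-r)}\,dr,\qquad
\Gamma(s)=\int_s^\infty K(r)\,dr,\qquad f(s)=1-e^{-ds},
\]
and set $K(s)=0$ for $s<0$. Then $K$ is a probability density, and
\begin{equation}\label{kernel}
e^{\kappa s}K(s)\ \text{is nondecreasing},\qquad
\int_0^\infty e^{\kappa s/2}K(s)\,ds\le4.
\end{equation}
For bounded measurable $m\ge0$, put
\[
(L_m\varphi)(t)=\int_0^\infty K(s)\,m(t-s)\,\varphi(t-s-\tau)\,ds.
\]
If $G_1,G_2,\dots$ are independent random variables with density $K$, and
$S_j=G_1+\dots+G_j+(j-1)\tau$, then
\begin{equation}\label{path}
(L_m^n\varphi)(t)=\mathbb E\Big[\varphi(t-S_n-\tau)\prod_{j=1}^nm(t-S_j)\Big].
\end{equation}

When $m$ is periodic, $L_m$ is a compact positive operator on the continuous
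functions of the same period. Its spectral radius is
$\rho(m)=\lim_n\|L_m^n1\|_\infty^{1/n}$. Unless $m=0$ almost everywhere, we have
$\rho(m)\ge\min L_m1>0$. By the Krein--Rutman theorem, a positive spectral
radius of a compact positive operator on this space is an eigenvalue with a
nonnegative eigenfunction $\varphi$ \cite[Theorem~19.2]{Deimling}. By
\eqref{kernel} and periodicity,
\begin{equation}\label{harnack}
e^{\kappa t}\varphi(t)\ \text{is nondecreasing},\qquad\varphi>0.
\end{equation}

A \emph{schedule} is a right-continuous periodic function
$\theta:\mathbb R\to\{0,1\}$, not identically zero, with finitely many jumps per
period. The value $0$ means that the drug is given. Define
\[
\alpha(t)=t-\sup\{s\le t:\theta(s)=1\},\qquad
m_\theta(t)=\theta(t)f(\alpha(t-\tau)).
\]
Here $\alpha$ is the time since treatment was last resumed, and $f(\alpha)$ is
the level to which $X$ has recovered if the last interruption reduced it to
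zero. Our threshold is
\begin{equation}\label{threshold}
R^*=1/\rho^*,\qquad\rho^*=\sup\{\rho(m_\theta):\theta\text{ is a schedule}\}.
\end{equation}
It depends only on $a,\mu,d,\tau$. To estimate it, set
\[
M_T=\frac1{T+\tau}\int_{T-\tau}^Tf(s)\,ds,\qquad M=\max_{T\ge\tau}M_T.
\]

\begin{theorem}\label{thm:estimates}
The following bounds hold:
\begin{enumerate}
\item $\rho^*\le\max_{s\ge0}f(s)\Gamma(s)$ and $\rho^*\le e^{\kappa\tau}M$;
\item for every $T\ge\tau$,
\begin{equation}\label{lowerrho}
\rho^*\ge\int_{T-\tau}^Tf(s)e^{-\kappa(T-s)}\sum_{j\ge0}K\big(s+j(T+\tau)\big)\,ds
\ge e^{-\kappa(T+2\tau)}M_T.
\end{equation}
\end{enumerate}
In particular, $1<R^*<\infty$. Moreover, $d\tau R^*\to1$ as $\tau\to0$ with
$a,\mu,d$ fixed, and $R^*\to1/M$ as $\kappa\to0$ with $d,\tau$ fixed.
\end{theorem}

\begin{proof}
For each coefficient $m$ below we may assume $\rho=\rho(m)>0$. We write
$\varphi$ for its eigenfunction and $F=m\varphi_\tau$.

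First let $m=\theta\,g(\alpha_\tau)$, where $g\ge0$ is bounded and continuous.
Since $F$ vanishes on $(t-\alpha(t),t)$, we have
$\rho\varphi(t)\le\Gamma(\alpha(t))\sup F$. Hence
$\rho F\le g(\alpha_\tau)\Gamma(\alpha_\tau)\sup F$, and
\begin{equation}\label{agebound}
\rho\big(\theta\,g(\alpha_\tau)\big)\le\sup_{s\ge0}g(s)\Gamma(s).
\end{equation}
The choice $g=f$ gives the first bound.

Next let $m=m_\theta$, with period $P$. The eigenfunction solves
$\ddot\varphi+(a+\mu)\dot\varphi+a\mu\varphi=a\mu F/\rho$. By \eqref{harnack},
the periodic function $\zeta=\dot\varphi/\varphi$ satisfies
\[
\dot\zeta+\zeta^2+(a+\mu)\zeta+a\mu\le a\mu e^{\kappa\tau}m/\rho.
\]
As $\zeta$ has mean zero, averaging gives
$\rho\le e^{\kappa\tau}P^{-1}\int_0^Pm$.

On $\mathbb R/P\mathbb Z$, let $I_i$ be the maximal intervals where $\theta=0$,
with lengths $T_i$. Let $D_i=\{t\in I_i:\theta(t+\tau)=1\}$ have measure
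$\ell_i$. This set lies within $\tau$ of the right end of $I_i$, so
$\ell_i\le\min\{T_i,\tau\}$. The sets $D_i+\tau$ are disjoint subsets of
$\{\theta=1\}$, so $\sum_i(T_i+\ell_i)\le P$. Since $f$ is increasing,
\[
\int_0^Pm\le\sum_i\int_{T_i-\ell_i}^{T_i}f
\le\sum_{\ell_i>0}\frac{\ell_i}{\tau}
\int_{\tau T_i/\ell_i-\tau}^{\tau T_i/\ell_i}f
\le M\sum_i(T_i+\ell_i)\le MP.
\]
This proves assertion~1.

For assertion~2, take $P=T+\tau$, with $\theta=0$ on $[0,T)$ and $\theta=1$ on
$[-\tau,0)$. Put $I=\int_{-\tau}^0e^{\kappa r}F(r)\,dr>0$. For
$s\in[T-\tau,T)$ we have $F(s-T)=f(s)\varphi(s)$, while \eqref{kernel} gives
\[
\rho\varphi(s)=\sum_{j\ge0}\int_{-\tau}^0K(s+jP-r)F(r)\,dr
\ge I\sum_{j\ge0}K(s+jP).
\]
Multiply by $f(s)e^{-\kappa(T-s)}$ and integrate. The left side becomes
$\rho I$, which proves the first inequality in \eqref{lowerrho}. The second
follows by summing $PK(s+jP)\ge e^{-\kappa P}\int_{s+(j-1)P}^{s+jP}K$ over
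$j\ge0$.

For the limit $\kappa\to0$, choose $T$ with $M_T=M$. For $\tau\to0$, use
$M\le d\tau$ and $M_{\sqrt\tau}\sim d\tau$.
\end{proof}

\subsection{Boundedness below the threshold}

Although \eqref{threshold} involves only periodic schedules, it governs all
measurable therapies.

\begin{theorem}\label{thm:bounded}
If $R_0<R^*$, then for any initial functions the solutions of \eqref{model} are
bounded, uniformly in $t\ge0$ and $u\in U_0$.
\end{theorem}

\begin{proof}
A uniform bound on $w$ gives one on $y$, by \eqref{scaled}, and then one on $z$,
by Theorem~\ref{thm:upper}. Suppose that there is none. Then there are controls
$u^{(i)}$ and times $t_i$ with
\[
W_i:=w^{(i)}(t_i)=\max_{[-\tau,t_i]}w^{(i)}\to\infty.
\]
By \eqref{basic}, $t_i\to\infty$.

\emph{Step 1: passage to a limit.}
On $[0,t_i]$ we have $y^{(i)}\le y(0)+QW_i$. Thus the functions
$w^{(i)}(t_i+\cdot)/W_i$ are uniformly Lipschitz on $[-t_i,0]$. Also,
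$e^{dt}(1-X^{(i)}(t))$ is nondecreasing for $t\ge0$. By the Arzel\`a--Ascoli,
Helly and Banach--Alaoglu theorems, along a subsequence we have on $(-\infty,0]$
\[
w^{(i)}(t_i+\cdot)/W_i\to\omega,\qquad
X^{(i)}(t_i+\cdot)\to\bar X,\qquad
\theta_1^{(i)}(t_i+\cdot)\to\bar\theta,
\]
locally uniformly, pointwise and weakly$^*$ in $L^\infty$, respectively. Here
functions are extended by zero where undefined. The three limits take values in
$[0,1]$, and $\omega(0)=1$. Both $e^{\mu t}\omega(t)$ and $e^{dt}(1-\bar X(t))$
are nondecreasing.

Variation of constants in \eqref{scaled} gives
\[
w(t)\le w(0)+y(0)+R_0\int_0^tK(t-r)\theta_1(r)X(r-\tau)w(r-\tau)\,dr.
\]
After shifting and dividing by $W_i$, the factor multiplying $\theta_1$
converges in $L^1$ by dominated convergence. Hence
\begin{equation}\label{limit}
\omega\le R_0L_{\bar m}\omega\quad\text{on }(-\infty,0],\qquad
\bar m=\bar\theta\bar X_\tau.
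\end{equation}
If $\omega(s)=0$, then $\omega=0$ on $(-\infty,s]$, and \eqref{limit} extends
this in steps of length $\tau$ up to time $0$. This is impossible, so
$\omega>0$.

The equation for $X$ gives $b\int\theta_1Xw\le B+d\,|I|$ over any interval
$I\subset[0,\infty)$. Dividing by $W_i$ and passing to the limit, we obtain
$\bar\theta\bar X\omega=0$, and therefore
\begin{equation}\label{exclusion}
\bar\theta\bar X=0\quad\text{almost everywhere}.
\end{equation}

\emph{Step 2: comparison with schedules.}
Choose $D>\tau$ with $q:=f(D-\tau)>R_0\rho^*$. We claim that, for all integers
$n,k\ge1$,
\begin{equation}\label{closing}
\mathbb E\Big[\mathbf 1_{\{k-1\le S_n<k\}}\prod_{j=1}^n\bar m(-S_j)\Big]
\le e^{\kappa(D+1)}(\rho^*/q)^n.
\end{equation}
This is clear if $\bar\theta=0$ almost everywhere on $[-k,0)$. Otherwise, for an
integer $l\ge1$, divide $[-k,0)$ into half-open cells of length $1/l$. Let
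$\vartheta_l=1$ on each cell where $\bar\theta$ has positive integral. Let
$\vartheta_l=0$ on the other cells and on $[-k-D,-k)$. Extended with period
$P=k+D$, this is a schedule, and $\vartheta_l\ge\bar\theta$ almost everywhere on
$[-k,0)$. Write $\alpha_l$ and $m_l$ for its associated functions.

Let $t\in[-k-\tau,-\tau)$ be a continuity point of $\bar X$ with $\bar X(t)>0$,
and write $\bar X(t)=f(s)$ with $s\in(0,\infty]$. Monotonicity of
$e^{dt}(1-\bar X)$ and continuity at $t$ show that $\bar X>0$ on
$(t-s,t+\eta)$ for some $\eta>0$. By \eqref{exclusion}, $\bar\theta=0$ almost
everywhere there. Since $t+P\ge D-\tau$, for large $l$ we get
$\alpha_l(t)\ge\min\{s-1/l,D-\tau\}$. Consequently,
\[
\liminf_{l\to\infty}f(\alpha_l(t))\ge\min\{\bar X(t),q\}\ge q\bar X(t).
\]
As $\bar X$ has at most countably many discontinuities, it follows that
$\liminf_lm_l\ge q\bar m$ almost everywhere on $[-k,0)$.

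Suppose that $\rho(m_l)>0$, and let $\varphi$ be the eigenfunction. On the event
$k-1\le S_n<k$ we have $0\le P-S_n-\tau\le D+1$. Thus \eqref{harnack} and
periodicity give $\varphi(-S_n-\tau)\ge e^{-\kappa(D+1)}\varphi(0)$. By
\eqref{path},
\[
\mathbb E\Big[\mathbf 1_{\{k-1\le S_n<k\}}\prod_{j=1}^nm_l(-S_j)\Big]
\le e^{\kappa(D+1)}\rho(m_l)^n\le e^{\kappa(D+1)}(\rho^*)^n.
\]
This also holds if $\rho(m_l)=0$, since then $m_l=0$ almost everywhere. Each
$S_j$ has a density, so Fatou's lemma proves \eqref{closing}.

\emph{Step 3: contradiction.}
Choose an integer $\Lambda>\tau$ with $4R_0e^{-\kappa(\Lambda-\tau)/2}<1$. By
\eqref{kernel} and Markov's inequality,
$\mathbb P(S_n\ge\Lambda n)\le(4e^{-\kappa(\Lambda-\tau)/2})^n$. Iterate
\eqref{limit}, use $\omega,\bar m\le1$, and sum \eqref{closing} over
$k\le\Lambda n$. This gives
\[
1=\omega(0)\le\Lambda n\,e^{\kappa(D+1)}\Big(\frac{R_0\rho^*}{q}\Big)^n
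+\big(4R_0e^{-\kappa(\Lambda-\tau)/2}\big)^n.
\]
The right side tends to zero, a contradiction.
\end{proof}

\subsection{Unboundedness at and above the threshold}

To produce large viral loads, we first treat continuously until very few CTL
cells remain, and then interrupt treatment periodically. The first lemma
describes the second phase.

\begin{lemma}\label{lem:growth}
Let $m\ge0$ be bounded, measurable and periodic, with $R_0\rho(m)>1$. There are
$\sigma,c_0>0$, depending only on $m$ and the parameters, with the following
property. If a solution of \eqref{scaled} satisfies $\theta_2=1$,
$pz\le\sigma$ and $\theta_1X_\tau\ge m$ on $[s_1,s_2]\subset[0,\infty)$, then
\[
y(s_2)\ge c_0e^{\sigma(s_2-s_1)}y(s_1).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the eigenfunction of $L_m$, and define the positive periodic
functions
\[
\psi_\sigma(t)=aR_0e^{-\sigma\tau}\int_0^\infty e^{-(a+2\sigma)s}(m\varphi_\tau)(t-s)\,ds,
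\qquad
\varphi_\sigma(t)=\mu\int_0^\infty e^{-(\mu+\sigma)s}\psi_\sigma(t-s)\,ds.
\]
As $\sigma\to0$, $\varphi_\sigma\to R_0\rho(m)\varphi$ uniformly. Fix $\sigma>0$
with $\varphi_\sigma\ge\varphi$. The pair
$(\hat y,\hat w)=e^{\sigma t}(\psi_\sigma,\varphi_\sigma)$ then satisfies
\[
\hat y'\le aR_0m\hat w_\tau-(a+\sigma)\hat y,\qquad\hat w'=\mu(\hat y-\hat w).
\]
On $[s_1,s_2]$, the pair $(y,w)$ satisfies the same relations with the
inequality reversed.

If $s_2\le s_1+1+\tau$, the claim follows from $\dot y\ge-(a+\sigma)y$.
Otherwise, both $y$ and $w$ are at least
$(1-e^{-\mu})e^{-(a+\sigma)(1+\tau)}y(s_1)$ on $[s_1+1,s_1+1+\tau]$. There they
dominate a fixed positive multiple of $y(s_1)e^{-\sigma s_1}(\hat y,\hat w)$.
Variation of constants, applied on successive intervals of length $\tau$,
preserves this ordering up to $s_2$.
\end{proof}

Given a schedule $\theta$, a time $T$ and $\varepsilon\in[0,1]$ with
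$2Q\varepsilon\le1$, consider the therapy
\begin{equation}\label{therapy}
\theta_2=1,\qquad\theta_1=\varepsilon\ \text{ on }[0,T),\qquad
\theta_1=\max\{\theta,\varepsilon\}\ \text{ on }[T,\infty).
\end{equation}

\begin{lemma}\label{lem:burst}
Let $m$ be as in Lemma~\ref{lem:growth}. There are $\gamma,c_1,C_1>0$, depending
only on $m$, $B$ and the parameters, and $T_0,Y_0>0$, depending also on the
initial functions, with the following property. Suppose that $T\ge T_0$,
$Y_0\le\bar Y\le\gamma T$, and that under \eqref{therapy}
\begin{equation}\label{supply}
\theta_1(t)X(t-\tau)\ge m(t)\quad\text{whenever }t\ge T\text{ and }Y(t)\le\bar Y.
\end{equation}
Then $w(t^*)\ge c_1\bar Y$ for some $t^*\in[T,C_1T]$.
\end{lemma}

\begin{proof}
On $[0,T]$ we have $\dot y\le\frac a2w_\tau-ay$. Hence
\[
H=y+\frac{3a}{4\mu}w+\frac a2\int_{t-\tau}^tw(s)\,ds
\quad\text{satisfies}\quad\dot H\le-\frac a4(y+w).
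\]
It follows that $Y(T)<Y_0:=H(0)+Y(0)$ and $\int_0^Ty\le4H(0)/a$. With
$C_0=z(0)\exp(4\hat cB^\nu H(0)/a)$, we obtain
\begin{equation}\label{rest}
z(t)\le C_0e^{-ht}\quad(0\le t\le T),\qquad y(T)\ge y(0)e^{-aT-pC_0/h}.
\end{equation}

Set $\gamma=hc_0\sigma/(2\hat cB^\nu)$, and take $T_0\ge1$ with
$pC_0e^{-hT_0/2}<\sigma$. Let $t^*\in(T,\infty]$ be the first time after $T$ at
which $y=\bar Y$ or $pz=\sigma$. For $T\le s\le t<t^*$, Lemma~\ref{lem:growth}
gives
\begin{equation}\label{backward}
y(s)\le c_0^{-1}\bar Ye^{-\sigma(t-s)}.
\end{equation}
Thus $\hat c\int_T^tX^\nu y\le\hat cB^\nu\bar Y/(c_0\sigma)\le hT/2$, and so
$pz(t)\le pC_0e^{-hT/2}<\sigma$.

Taking $s=T$ in \eqref{backward} and using \eqref{rest}, we also get
\[
\sigma(t-T)\le aT+\frac{pC_0}{h}+\ln\frac{\gamma T}{c_0y(0)}\le(a+\sigma)T,
\]
after increasing $T_0$. Therefore $t^*\le C_1T$ with $C_1=2+a/\sigma$, and
$y(t^*)=\bar Y$. By \eqref{basic}, $y\ge\bar Y/2$ on $[t^*-s_0,t^*]$, where
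$s_0=\min\{1,1/(2aQ)\}$. Hence $w(t^*)\ge(1-e^{-\mu s_0})\bar Y/2$.
\end{proof}

We can now show that, above the threshold, the bounds on the viral load in
Theorem~\ref{thm:upper} have the right order.

\begin{theorem}\label{thm:growth}
Let $R_0>R^*$.
\begin{enumerate}
\item If $z(0)>0$, there is $C$, depending only on the parameters and the
initial functions, such that
\[
C^{-1}\min\{t_f,1/\varepsilon\}\le V_\varepsilon(t_f)\le C\min\{t_f,1/\varepsilon\}
\qquad(t_f\ge1,\ 0\le\varepsilon\le1),
\]
with $1/0=\infty$. Moreover, some on--off therapy gives
$0<\limsup_{t\to\infty}v(t)/t<\infty$.
\item If $z(0)=0$, some periodic on--off therapy gives
$\liminf_{t\to\infty}t^{-1}\ln v(t)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. Choose a schedule
$\theta$, of period $P$, and $\eta>0$ with $R_0\rho(m_\theta)>1+\eta$. Put
$m=m_\theta/(1+\eta)$.

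We check \eqref{supply} when $T\ge P+\tau$ and $b\varepsilon\bar Y\le d\eta$.
Let $t\ge T$ and $Y(t)\le\bar Y$. The interval $(t-\tau-\alpha(t-\tau),t-\tau)$
lies in $[0,\infty)$, and \eqref{therapy} gives $\theta_1=\varepsilon$ on it.
There $\dot X\ge d-d(1+\eta)X$, so
\[
X(t-\tau)\ge f(\alpha(t-\tau))/(1+\eta).
\]
Since $\theta_1(t)\ge\theta(t)$, condition \eqref{supply} holds.

Take $T=t_f/C_1$ and $\bar Y=\min\{\gamma T,d\eta/(b\varepsilon)\}$. When
$\min\{t_f,1/\varepsilon\}$ exceeds a fixed constant, all hypotheses of
Lemma~\ref{lem:burst} hold, and the lower bound on $V_\varepsilon(t_f)$ follows.
In the remaining cases it follows because the untreated solution has $v(1)>0$.

To obtain a single therapy, take $\varepsilon=0$ and $\bar Y=\gamma T$, and
restart the construction at each time $t^*$. The new initial functions still
satisfy $X\le B$ and have $y>0$ at the restart. Thus $\gamma,c_1,C_1$ do not
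change. At each restart, choose $T$ large enough and greater than the time
already elapsed. Then $w(t)\ge c_1\gamma t/(1+C_1)$ at the end of every stage.

If $z(0)=0$, then $z=0$ for $t\ge0$. Under $\theta_1=\theta$ and $\theta_2=1$,
the computation above gives $\theta_1X_\tau\ge m$ for $t\ge P+\tau$. By
Lemma~\ref{lem:growth}, $y$ grows exponentially, and so does $w$.
\end{proof}

At $R_0=R^*$ no schedule amplifies the linear problem. Nevertheless, the healthy
cells that survive each interruption are enough to make the viral load
unbounded.

\begin{theorem}\label{thm:sharp}
For any initial functions, the solution of \eqref{model} is bounded for every
$u\in U_0$ if and only if $R_0<R^*$. If $R_0\ge R^*$, some on--off therapy gives
$\limsup_{t\to\infty}v(t)=\infty$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:bounded} and~\ref{thm:growth}, only $R_0=R^*$ remains.
Suppose that $w\le W$ for all times and all on--off therapies. Then
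$\dot X\ge d-(d+bW)X$. Hence there is $\delta\in(0,1)$ such that $X(t)\ge\delta$
for $t\ge1$ under all these therapies.

Put $f_\delta(s)=1-(1-\delta)e^{-ds}$, so that $f<f_\delta\le1$. Since
$\Gamma(s)\to0$ as $s\to\infty$, there is an integer $j\ge2$ with
$\sup(f/f_\delta)^j\Gamma\le\rho^*/2$. For a schedule $\theta$, define
\[
\tilde m=\theta f_\delta(\alpha_\tau),\qquad
\hat m=\theta\,(f/f_\delta)^j(\alpha_\tau).
\]
Then $m_\theta\le\tilde m^{1-1/j}\hat m^{1/j}$. H\"older's inequality in
\eqref{path}, followed by \eqref{agebound}, gives
\[
\rho(m_\theta)\le\rho(\tilde m)^{1-1/j}\rho(\hat m)^{1/j}
\le\rho(\tilde m)^{1-1/j}(\rho^*/2)^{1/j}.
\]
If $\rho(\tilde m)\le\rho^*$ for every schedule, this would imply
$\rho^*\le2^{-1/j}\rho^*$. So some schedule, of period $P$, has
$R_0\rho(\tilde m)>1$.

Use this schedule in \eqref{therapy}, with $\varepsilon=0$ and $T\ge1+P+\tau$.
For $t\ge T$, the function $X$ is at least $\delta$ at time
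$t-\tau-\alpha(t-\tau)$, and then solves $\dot X=d(1-X)$ until time $t-\tau$.
Thus \eqref{supply} holds with $m=\tilde m$. Lemma~\ref{lem:burst} gives
$W\ge c_1\gamma T$ for all large $T$, which is absurd.

Hence on--off therapies reach arbitrarily large values of $w$ from any initial
functions. By \eqref{basic}, sufficiently large values are reached only after
time $1$. We may therefore concatenate stages of duration at least $1$, the
$n$th of which ends with $w\ge n$.
\end{proof}

\section{Optimal control}\label{sec:control}

Let $\nu=1$. The problem posed in \cite{AHT} is to maximize over $U_0$ the
functional
\[
\mathcal J(u)=\int_0^{t_f}\Big(x+z-\frac{A_1}2u_1^2-\frac{A_2}2u_2^2\Big)dt,
\qquad A_1,A_2>0.
\]
On a fixed horizon, Theorem~\ref{thm:upper} bounds the states uniformly. In
particular, $\sup\mathcal J$ is finite, and the use of boundedness in the
existence argument of \cite{AHT} is unaffected.

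One might hope that an optimizer would never exploit the imbalance between the
two infection terms. To test this, consider the total input to the infected
compartment,
\[
\mathcal N(u)=\int_0^{t_f}\beta(1-u_1(t))x(t-\tau)v(t-\tau)\,dt.
\]
The host supplies $\lambda t_f$ healthy cells during the treatment. In the
corrected model of Remark~\ref{rem:repair}, the corresponding input is at most
$\lambda t_f+O(1)$. Define
\[
r_0=\int_0^\tau f(s)K(s)e^{-a(\tau-s)}\,ds,\qquad
\sigma_0=\frac{\ln(R_0r_0)}{2\tau}.
\]

\begin{theorem}\label{thm:optimal}
Assume that $\nu=1$, $z(0)>0$, $x(0)\le\lambda/d$ and $R_0r_0>1$.
\begin{enumerate}
\item Under the $2\tau$-periodic on--off therapy with $u_1=1$ on $[0,\tau)$ and
$u_1=0$ on $[\tau,2\tau)$, we have, whatever the values of $c$ and $h$,
\[
\liminf_{t\to\infty}\frac1t\int_0^tz(s)\,ds\ge\frac{\sigma_0}p.
\]
\item For each $t_f$, let $u^{t_f}$ be any control with
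$\mathcal J(u^{t_f})\ge\sup\mathcal J-1$, for instance an optimal one. Then
\begin{equation}\label{excess}
\liminf_{t_f\to\infty}\frac{\mathcal N(u^{t_f})}{\lambda t_f}
\ge\frac{hd}{c\lambda^2}\Big[\sigma_0-p\Big(\frac{A_1}4+\frac\lambda d\Big)\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Under the periodic therapy, for $0\le s\le\tau$ we have
\[
X(s)\ge f(s),\qquad w(s)\ge\frac{y(0)K(s)}a\exp\Big(-p\int_0^\tau z\Big).
\]
Inserting these bounds in the equation for $y$ on $[\tau,2\tau]$ gives
$y(2\tau)\ge R_0r_0\,y(0)\exp(-p\int_0^{2\tau}z)$. By iteration,
\[
p\int_0^{2n\tau}z\,ds\ge2n\tau\sigma_0-\ln\frac{y(2n\tau)}{y(0)}.
\]
Since $y(t)\le C(1+t)$ by Theorem~\ref{thm:upper}, assertion~1 follows.

The mean cost of this therapy is $A_1/4$, so
$\sup\mathcal J\ge(\sigma_0/p-A_1/4)t_f-o(t_f)$. Every solution has
$x\le\lambda/d$ for $t\ge0$. Hence the solution under $u^{t_f}$ satisfies
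\[
\int_0^{t_f}z\,dt\ge\Big(\frac{\sigma_0}p-\frac{A_1}4-\frac\lambda d\Big)t_f-o(t_f).
\]
Integration of the equations for $z$ and $y$ gives
\[
h\int_0^{t_f}z\,dt\le z(0)+\frac{c\lambda}d\int_0^{t_f}yz\,dt,\qquad
p\int_0^{t_f}yz\,dt\le y(0)+\mathcal N(u^{t_f}).
\]
These three inequalities imply \eqref{excess}.
\end{proof}

If the bracket in \eqref{excess} is positive, the right side exceeds any
prescribed number once $c/h$ is small enough.

\section{Numerical examples}\label{sec:numbers}

Table~\ref{tab} compares two published parameter sets with their thresholds. All
numbers in this section come from the explicit bounds above. No simulation is
involved.

\begin{table}[ht]
\centering
\caption{Published parameters (time in days) and bounds on the threshold.}
\label{tab}
\medskip
\begin{tabular}{lccccccc}
\hline
Source&$\nu$&$d$&$a$&$\mu$&$\tau$&Simulated $R_0$&Threshold\\
\hline
\cite{AHT}&1&0.1&0.2&3&10&0.625 and 1.25&$6.3\le R^*<9.5$\\
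\cite{RSTM}&0&0.03&0.32&1&0.5&112&$56<R^*<108$\\
\hline
\end{tabular}
\end{table}

For the first row, $K(s)=\frac3{14}(e^{-0.2s}-e^{-3s})$ and
$\Gamma(s)\le\frac{15}{14}e^{-0.2s}$. Theorem~\ref{thm:estimates} gives
$\rho^*\le\frac{15}{14}\cdot\frac4{27}=\frac{10}{63}$. The term $j=0$ of
\eqref{lowerrho}, with $T=\tau$, gives
\[
\rho^*\ge r_0=\frac{3e^{-2}}{14}\int_0^{10}(1-e^{-0.1s})(1-e^{-2.8s})\,ds
\ge\frac{3e^{-2}}{14}\Big(\frac{10}e-\frac{0.1}{2.8^2}\Big)>0.106.
\]
The simulations of \cite{AHT} thus take place in the bounded regime. With
$\lambda=1$ and $N=1500$, as used there, $R_0=5000\beta$. Therefore
Theorem~\ref{thm:growth} applies whenever $\beta\ge0.0019$, whereas Table~1 of
\cite{AHT} allows $0.00025\le\beta\le0.5$.

For the second row, $R^*\ge e^{-\kappa\tau}/(d\tau)>56$. Take $T=2.5$ in
\eqref{lowerrho}. For $2\le s\le2.5$, the factor multiplying $f(s)$ is
\[
\frac8{17}e^{-0.8}\Big(\frac1{1-e^{-0.96}}-\frac{e^{-0.68s}}{1-e^{-3}}\Big)>0.285,
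\]
and $\int_2^{2.5}f>0.0326$. Hence $R^*<108<R_0$. The pharmacological delay in
\cite{RSTM} only forces $u_1=0$ on a short initial interval, after which
Theorem~\ref{thm:growth} can be applied. That model therefore has unbounded
solutions for its published parameters and initial values. This does not
contradict the single-switch computations of \cite{RSTM} on a fixed horizon.

Finally, return to the first row with $\lambda=1$, $N=1500$, $p=0.001$, $A_1=30$
and initial values $(5,1,1,2)$, as in \cite{AHT}. Choose $\beta=0.05$, $c=0.01$
and $h=2$, all within the ranges tabulated there. Then $R_0=250$ and
$\sigma_0>0.163$, so the right side of \eqref{excess} exceeds $2.9$. On long
horizons, every optimal therapy creates more than $2.9$ infected cells per
healthy cell supplied. The periodic therapy of Theorem~\ref{thm:optimal} keeps
the long-run mean CTL level above $163$. In the corrected model of
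Remark~\ref{rem:repair}, by contrast, $\limsup cxy\le1<h$, and the CTL cells die
out under every therapy.

\section{Conclusion}\label{sec:conclusion}

For a positive delay and an initial state with infected cells, system
\eqref{model} has bounded solutions under all therapies exactly when $R_0<R^*$.
The threshold is independent of the CTL parameters. For $R_0>R^*$ and $z(0)>0$,
the worst viral load has order $\min\{t_f,1/\varepsilon\}$, so a more effective
drug permits a larger peak. In an explicit parameter range, the optimal
therapies themselves rely on infected cells that never left the healthy
compartment. Evaluating the efficacy at the time of infection removes these
effects and leaves the untreated model unchanged.

We have not found a closed formula for $R^*$ outside the two limits in
Theorem~\ref{thm:estimates}. We also do not know whether the supremum in
\eqref{threshold} is attained, whether $V_0(t_f)/t_f$ converges when $R_0>R^*$
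and $z(0)>0$, or how fast $V_0(t_f)$ grows when $R_0=R^*$.

\end{document}
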